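# A PACKING PROOF OF THE EXPRESSIVITY BOUNDS FOR QUATERNIONIC STATE SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One layer of Icosian, a state-space model (SSM) whose transitions are 4D rotations, tracks every finite subgroup of $\mathrm{SO}(4)$ but cannot track $S_5$, however many blocks it has. The original proof of the impossibility combines a theorem on sections of direct products with the classification of finite quaternion groups. In this work, we replace both by one extremal choice. Among the transitions that encode a non-identity even permutation, take the one closest to the identity, comparing coordinates lexicographically. Its conjugates give fifteen disjoint spherical caps of radius $30^\circ$, whose total area exceeds that of the sphere. For the positive half of the theorem we write down the weights. The resulting proof is self-contained, and the only computation it needs in $S_5$ is a count of three cycle types.

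## 1 INTRODUCTION

An SSM remembers the order of its inputs through the product of its transitions. Which finite groups can be read from this product is therefore a basic test of an architecture. Complex diagonal transitions commute, and at finite precision even stacks of such layers track only solvable groups (Shakerinava et al., 2026).

Icosian (Anonymous, 2026) uses rotations in $\mathrm{SO}(4)$ instead. Its main theorem says that one layer tracks all finite subgroups of $\mathrm{SO}(4)$, including the non-solvable $A_5$, and does not track $S_5$. The second claim is the harder one. A layer may spread information over many blocks, and its decoder may send many transitions to the same permutation. It is thus not enough to show that $S_5$ fails to embed in $\mathrm{SO}(4)$. The established approach goes through the list of all finite rotation groups (Section 4).

In this work, we give a proof that needs no such list. Our contributions are as follows:

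- **Impossibility by Packing.** We exclude $S_5$ using one minimal element and the area of a spherical cap. The argument treats all blocks at once. It uses no classification, representation theory or Sylow theory, nor the simplicity of $A_5$.
- **Explicit Weights.** We track each finite subgroup of $\mathrm{SO}(4)$ with one active block and a constant step size. Width $6$ suffices for any number of blocks.

## 2 PRELIMINARIES

We fix our notation for quaternions and then describe the transitions of the layer.

### 2.1 Quaternions and Rotations

We identify the quaternions $\mathbb H$ with $\mathbb R^4$ and the imaginary quaternions with $\mathbb R^3$, and we write $S^3$ for the group of unit quaternions. The norm is multiplicative and $\operatorname{Re}(pq)=\operatorname{Re}(qp)$. Hence, for $p,q\in S^3$,

$$\|p^{-1}q-1\|=\|q-p\|,\qquad \operatorname{Re}(pqp^{-1})=\operatorname{Re}q. \tag{1}$$

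The model is built on the following classical fact (Conway & Smith, 2003). Appendix A.1 recalls its proof.

**Proposition 1 (Rotations as Quaternion Pairs).** *Let $\mathcal R_{p,q}(z):=pz\bar q$. The map $(p,q)\mapsto\mathcal R_{p,q}$ is a surjective homomorphism $S^3\times S^3\to\mathrm{SO}(4)$ with kernel $\{\pm(1,1)\}$.*

### 2.2 The Transitions of an Icosian Layer

A layer of width $d$ has $n_{\mathbb H}$ quaternionic, $n_{\mathbb C}$ complex and $n_{\mathbb R}$ real blocks. From a token embedding $\mathbf x\in\mathbb R^d$ it computes the step size $\Delta=\operatorname{softplus}(\mathbf w_\Delta^\top\mathbf x+\beta_\Delta)$. Each quaternionic block applies its own learned linear map $\mathbf x\mapsto(u,v)\in\mathbb R^3\times\mathbb R^3$ and rotates by $\mathcal R_{q^L,q^R}$, where

$$q^L=\exp\Big(\Delta\,\varphi\big(\tfrac{v-u}{2}\big)\Big),\qquad q^R=\exp\Big(\Delta\,\varphi\big(\tfrac{v+u}{2}\big)\Big). \tag{2}$$

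Here, for a unit imaginary quaternion $\mathbf n$ and $\theta\ge0$,

$$\varphi(\theta\mathbf n)=\pi\tanh(\theta)\,\mathbf n,\qquad \exp(\theta\mathbf n)=\cos\theta+\mathbf n\sin\theta .$$

Each complex block rotates a plane by an angle $\Delta\,\mathbf w_\theta^\top\mathbf x$, and real blocks do not rotate. A token $\kappa$ thus determines a tuple of rotations

$$\rho(\kappa)\in\mathrm{SO}(4)^{n_{\mathbb H}}\times\mathrm{SO}(2)^{n_{\mathbb C}}.$$

## 3 EXPRESSIVITY BOUNDS OF ONE LAYER

We state the theorem and then isolate the obstruction behind it. Appendix A contains the complete proofs.

### 3.1 Tracking Finite Groups

Let $\Sigma$ generate a finite group $G$. For a word $\omega=(\kappa_1,\dots,\kappa_T)\in\Sigma^*$, put $\rho(\omega):=\rho(\kappa_T)\cdots\rho(\kappa_1)$ and $g(\omega):=\kappa_T\cdots\kappa_1$, with empty products equal to the identity. We use the notion of tracking of Anonymous (2026, Definition 3). As there, it concerns the accumulated rotations, and the embeddings $\mathbf x(\kappa)\in\mathbb R^d$ count among the weights.

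**Definition 1 (Tracking).** *A layer can track $G$ over $\Sigma$ if, for some weights, the set $\Gamma:=\{\rho(\omega):\omega\in\Sigma^*\}$ is finite and some map $\psi\colon\Gamma\to G$ satisfies $\psi(\rho(\omega))=g(\omega)$ for every word $\omega$.*

**Theorem 1 (Expressivity Bounds).** *Consider a layer of width $d\ge6$ with $n_{\mathbb H}\ge1$ and any $n_{\mathbb C},n_{\mathbb R}\ge0$. For every choice of generating alphabet:*

*(i) each finite subgroup of $\mathrm{SO}(4)$, and in particular $A_5$, can be tracked;*

*(ii) $S_5$ cannot be tracked.*

This contains Theorem 1 of Anonymous (2026), which assumes $d\ge6n_{\mathbb H}+1$.

### 3.2 The Packing Obstruction

A decoder $\psi$ is automatically a homomorphism. Once rotations are written as quaternion pairs, part (ii) therefore comes down to the following statement.

**Proposition 2 (No Surjection onto $S_5$).** *For every $m\ge1$, no finite subgroup of $(S^3)^m$ admits a homomorphism onto $S_5$.*

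The idea is familiar from lattices, where two shortest vectors must be at least $60^\circ$ apart because their difference cannot be shorter. Here the conjugates of a minimal element play the role of the shortest vectors, and the quotient $b^{-1}c$ plays the role of the difference. Conjugate quaternions have the same real part, so the configuration lies in $\mathbb R^3$. In that space, area leaves room for at most $14$ directions that are $60^\circ$ apart. Every non-identity even permutation, however, has at least $15$ conjugates in $S_5$.

The count also shows how $A_5$ escapes. Within $A_5$ a five-cycle has only $12$ conjugates, and twelve directions fit, as the vertices of an icosahedron.

## 4 RELATED WORK

**Proofs Through the Classification.** Anonymous (2026) lifts the transitions to unit quaternions, reduces to one factor by a result of Bergman (2026), and eliminates the cyclic, binary dihedral and three binary polyhedral groups. We retain the routine opening of that proof, namely that the decoder is a homomorphism and can be lifted, and we replace everything after it. Our weights for part (i) make its construction at step size $2$ explicit. Shikder et al. (2026) also exclude $S_5$ from powers of $\mathrm{SO}(4)$ by inspecting the finite quaternion groups.

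**Group Laws.** Jia (2026) excludes $S_5$ through the identity $[u^{30},v^{30}]=1$ in finite subgroups of $\mathrm{SO}(3)^m$, and extends the exclusion to $\mathrm{SU}(2)^m$ and $\mathrm{SO}(4)^m$. Identities pass to products and quotients, so this route also treats all blocks at once. It is short once Klein's classification, which that paper takes as a foundation, is available for checking the identity. Our only geometric input in its place is the area of a cap. Jia also gives obstructions involving subgroups of odd prime-power order, one of which excludes the subgroup of order $20$ in $S_5$.

**Other Transition Families.** Siems et al. (2026) rule out finite-state tracking of $S_5$ by one layer of non-expansive heads with at most one non-real eigenvalue pair on the unit circle. Their proof studies two conjugate rotations in each head. Rochau (2027) characterizes the groups decided by continuous stacks. For $S_5$ and one layer, that work reduces to a single block and finds that rotation blocks must have size at least five. Both settings are broader than ours. Our comparison with Jia and Rochau is based on the statements of their results, not on the proofs in their appendices.

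**Minimal Elements and Packing.** Studying a finite matrix group through its elements near the identity, together with a volume bound, goes back to the proofs of Jordan's theorem by Bieberbach and Frobenius (see Breuillard, 2023; Müller, 2026). Lemma 1 below is the classical area estimate for the kissing problem in $\mathbb R^3$; Pfender & Ziegler (2004) survey that problem. What we add is to apply the estimate to the conjugates of a lexicographically minimal element, which bounds a conjugacy class of the quotient independently of the number of blocks. We know of no earlier proof of the $S_5$ bound by this argument.

## 5 CONCLUSION

Both expressivity bounds of Icosian have short, direct proofs. Finite subgroups of $\mathrm{SO}(4)$ are tracked by inverting the parametrization of one block. The group $S_5$ is not tracked because fifteen caps of radius $30^\circ$ do not fit on a sphere.

**Limitations.** Like the original theorem, ours concerns the exact rotations of a single layer with unconstrained embeddings. It does not address depth, the additive input term, or whether a particular readout computes $\psi$.

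## A PROOFS

### A.1 Proof of Proposition 1 (Rotations as Quaternion Pairs)

*Proof.* Each $\mathcal R_{p,q}$ preserves the norm, and it has determinant $1$ because $S^3\times S^3$ is connected. Associativity makes $\mathcal R$ a homomorphism.

The reflection with unit normal $p$ is $z\mapsto-p\bar zp$. A product of two reflections thus has the form $z\mapsto(p\bar q)\,z\,(\bar qp)$ and lies in the image. Such products generate $\mathrm{SO}(4)$.

If $\mathcal R_{p,q}$ is the identity, then $z=1$ gives $p=q$. Hence $p$ commutes with all of $\mathbb H$, and $p=\pm1$. □

### A.2 Proof of Proposition 2 (No Surjection onto $S_5$)

**Lemma 1 (Cap Bound).** *Let $\delta>0$. If $n$ points of $\mathbb R^3$ have a common norm $r\le\delta$ and pairwise distances at least $\delta$, then $n\le14$.*

*Proof.* We may assume $n\ge2$, so that $r>0$. On a sphere of radius $r$, a chord of length at least $r$ subtends an angle of at least $60^\circ$. The open caps of angular radius $30^\circ$ about the points are therefore disjoint. Each covers the fraction $(1-\cos30^\circ)/2=1/(8+\sqrt{48})$ of the sphere, so $n\le8+\sqrt{48}<15$. □

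*Proof of Proposition 2.* Suppose that $H\le(S^3)^m$ is finite and that $f\colon H\to S_5$ is a surjective homomorphism.

**Step 1: choose a minimal element.** In the finite nonempty set $X:=f^{-1}(A_5\setminus\{1\})$, choose $a$ for which

$$\big(\|a_1-1\|,\dots,\|a_m-1\|\big)$$

is lexicographically least. Since $a\ne1$, there is a first index $t$ with $a_t\ne1$. Put $\delta:=\|a_t-1\|>0$. By minimality,

$$h\in X\ \text{ and }\ h_1=\dots=h_{t-1}=1\quad\Longrightarrow\quad\|h_t-1\|\ge\delta. \tag{3}$$

**Step 2: separate its conjugates.** The permutation $f(a)$ is a double transposition, a three-cycle or a five-cycle, so it has $15$, $20$ or $24$ conjugates in $S_5$. As $f$ is surjective, we can choose fifteen conjugates of $a$ in $H$ with distinct images. These images are even, and each chosen conjugate equals $1$ in the coordinates before $t$. For any two of them, $b\ne c$, Equation 3 therefore applies to $h=b^{-1}c$, and

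$$\|c_t-b_t\|=\|b_t^{-1}c_t-1\|\ge\delta .$$

**Step 3: count.** By Equation 1, the fifteen unit quaternions $b_t$ all have real part $\operatorname{Re}a_t$. Their imaginary parts thus have pairwise distances at least $\delta$ and the common norm $\|\operatorname{Im}a_t\|\le\|a_t-1\|=\delta$. This contradicts Lemma 1. □

### A.3 Proof of Theorem 1 (Expressivity Bounds)

*Proof.* **Part (i):** Write each $q\in S^3$ as $\cos\theta+\mathbf n\sin\theta$, with $\theta\in[0,\pi]$ and $\mathbf n$ a unit imaginary quaternion, and set

$$L(q):=\operatorname{artanh}\Big(\frac{\theta}{2\pi}\Big)\,\mathbf n .$$

Then $\exp\big(2\varphi(L(q))\big)=\exp(\theta\mathbf n)=q$.

Take $\mathbf w_\Delta=0$ and $\beta_\Delta=\log(e^2-1)$, so that $\Delta=2$. Let the first quaternionic block read $(u,v)$ from the first six coordinates of $\mathbf x$, and set the rotation weights of all other blocks to zero. Given a finite $G\le\mathrm{SO}(4)$, use Proposition 1 to write each token as $\kappa=\mathcal R_{p,q}$, and embed it as

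$$\mathbf x(\kappa):=\big(L(q)-L(p),\ L(q)+L(p),\ 0,\dots,0\big).$$

Equation 2 gives $(q^L,q^R)=(p,q)$ on the first block. Hence $\rho(\omega)=(g(\omega),I,\dots,I)$ for every word. The set $\Gamma$ is finite, and projection onto the first block serves as $\psi$.

The group $A_5$ is covered because it permutes the coordinates of $\{z\in\mathbb R^5:\sum_s z_s=0\}\cong\mathbb R^4$ faithfully, orthogonally and with determinant $1$.

**Part (ii):** Suppose that the layer tracks $S_5$. Using $\mathrm{SO}(2)\le\mathrm{SO}(4)$, regard $\Gamma$ as a subset of $\mathrm{SO}(4)^n$ with $n=n_{\mathbb H}+n_{\mathbb C}$. It is finite, nonempty and closed under products, so it is a group. The decoder is a homomorphism, because

$$\psi\big(\rho(\omega')\rho(\omega)\big)=\psi\big(\rho(\omega\omega')\big)=g(\omega')\,g(\omega)=\psi(\rho(\omega'))\,\psi(\rho(\omega)).$$

It is surjective, because its image contains the generating set $\Sigma$.

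Applying Proposition 1 to each block gives a surjective homomorphism $\mathcal R^n\colon(S^3)^{2n}\to\mathrm{SO}(4)^n$ with finite kernel. The preimage of $\Gamma$ is then a finite subgroup of $(S^3)^{2n}$, which $\psi\circ\mathcal R^n$ maps onto $S_5$. This contradicts Proposition 2. □
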